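# The Computational Cost of Learning DNF via Subset and Superset Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcázar, Castro and Guijarro proved that DNF formulas can be learned with polynomially many proper subset and superset queries, or with polynomially many proper projective equivalence queries. We determine how much computation this requires. A polynomial-time learner succeeds with an oracle in $\Sigma_2^p$, and every oracle that suffices must, together with SAT, decide all of $\Sigma_2^p$. So there is no polynomial-time learner, even with randomness and an NP oracle, unless the polynomial hierarchy collapses. This holds whatever the size of the hypotheses.

The proof also settles the approximability of DNF minimization at the second level of the hierarchy. For every $\varepsilon>0$, it is $\Sigma_2^p$-hard to tell whether a formula on $n$ variables has a DNF with $n^2$ terms or needs $2^{n^{1-\varepsilon}}$ terms. It is also $\Sigma_2^p$-hard to approximate the smallest DNF equivalent to a given DNF of length $N$ within a factor $N^{1-\varepsilon}$. Both exponents are optimal. The characterization of learning extends to decision lists, while for decision trees an NP oracle is enough.

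## 1 Introduction

In Angluin's model of exact learning [4], an algorithm identifies an unknown concept by questioning a teacher. It spends two resources, queries and computation time. Balcázar, Castro and Guijarro [7] characterized the first by means of their abstract identification dimension. As their main application, they showed that $m$-term DNF formulas on $n$ variables are learnable with $O(nm)$ subset and superset queries that are *proper*, that is, DNF formulas themselves. They proved the same for the projective equivalence queries of [14]. Their algorithms are not efficient. This paper is about whether they can be made so.

Earlier work left a wide range of possible answers. Bshouty et al. [9] learn DNF in expected polynomial time with subset and superset queries, but their hypotheses are not DNF formulas. Hellerstein et al. [15] showed that, for membership and equivalence queries, polynomial query complexity gives polynomial time with an oracle in $\Sigma_4^p$. Köbler and Lindner [16] lowered this to $\Sigma_2^p$. For subset and superset queries their general theorem [17] needs an oracle in $\Sigma_3^p$, and from [7] they deduced that such an oracle suffices for DNF. On the negative side, proper PAC learning of DNF is NP-hard [2], even with membership queries [11]. NP-hardness does not decide our question, because subset and superset queries can themselves do the work of an NP oracle [9].

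The question is tied to DNF minimization, a problem that goes back to Stockmeyer's paper on the polynomial hierarchy [18]. Umans proved it $\Sigma_2^p$-complete [22]. It is $\Sigma_2^p$-hard to approximate within $N^{1/4-\varepsilon}$, where $N$ is the input length [21, 19]. Dick and Umans [10] raised the factor to $N^{1/3-\varepsilon}$ or $N^{1/2-\varepsilon}$, depending on the variant of the problem. Such factors restrict only learners whose output size is bounded by some particular polynomial. To exclude all polynomial-time learners, we need a gap that exceeds every polynomial.

Here we obtain nearly the largest gaps possible. For an input formula on $n$ variables, it is $\Sigma_2^p$-hard to distinguish DNF size $n^2$ from DNF size $2^{n^{1-\varepsilon}}$ (Theorem 7). For an input DNF with $s$ terms, it is $\Sigma_2^p$-hard to tell whether it can be shrunk to $s^{\varepsilon}$ literals or cannot be shrunk below $(1-\varepsilon)s$ terms (Theorem 8). We then show that $\Sigma_2^p$ is exactly the oracle power needed to make the algorithms of [7] efficient (Theorem 12). The upper bound improves the $\Sigma_3^p$ bound of [17] by combining the projection argument of [7] with the circuit learner of [16]. The lower bound is our main contribution.

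The reduction builds on several known ideas. The use of expanding graphs to create gaps at the second level is due to Umans [21]. Pointers that turn a promise into a locally checkable condition come from query complexity [12, 3]. A DNF that accepts all invalid encodings appears in Angluin and Kharitonov [6]. Our count of the assignments covered by a wide term is in the spirit of approximate fingerprints [5]. What is new is a function whose negative examples are linked data structures that can be stored in almost any part of the input. Each structure is an attempt to refute a $\Sigma_2^p$ sentence. If the sentence is false, an implicant must fix a great many variables to leave no room for such a structure. If it is true, a witness yields a few terms that exclude them all.

## 2 Notation and the computational setting for exact learning

We write $\|X\|$ for the cardinality of a set and $|v|$ for the length of a string. A *term* is a conjunction of literals. It is an *implicant* of $f$ if $f$ is 1 on every assignment that satisfies it. The *size* of a DNF is its number of terms, and its *length* is its number of literal occurrences. We write $\mathrm{dnf}(f)$ for the least size of a DNF for $f$.

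A *decision list* of size $s$ is a sequence of $s$ terms of arbitrary width, the last one empty, each with an output bit. Its value is the bit of the first satisfied term. The size of a *decision tree* is its number of leaves. For a partial assignment $\alpha$, the term $t(\alpha)$ defines the subcube of $\alpha$, and $f|_\alpha$ is the function obtained by substituting $\alpha$ into $f$.

### 2.1 Exact learning with an oracle

Let $f$ be the target. A *subset* query $h$ asks whether $h\le f$, a *superset* query whether $h\ge f$, and an *equivalence* query whether $h\equiv f$. A *projective equivalence* query $(\alpha,h)$ asks whether $h$ and $f$ agree on the subcube of $\alpha$. In each case the answer is YES or a counterexample chosen by the teacher. A *membership* query asks for one value of $f$.

A polynomial-time learner for a representation class receives $n$ and a bound $m\ge1$ on the size of the target. Against every teacher, it must output a representation of the target from the class, in time polynomial in $n+m$. We put no other limit on the size of the output. The learner is *proper* if its queries also belong to the class. It may have access to an oracle $A$, a fixed language that does not depend on the target. We write $A\oplus B$ for the join of two oracles.

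A query protocol is *NP-answerable* if a polynomial-time algorithm with a SAT oracle, given a circuit for $f$ and a query, can produce a legal answer. All the queries above are NP-answerable, as are the other queries of [4]. This remains true if they are combined and if their hypotheses are arbitrary circuits.

### 2.2 Known results

Our reductions start from the $\Sigma_2^p$-complete problem [18] of deciding a sentence
$$\Phi:\qquad (\exists w\in\{0,1\}^\ell)(\forall y\in\{0,1\}^\ell)\;R(w,y)=1,$$
where $R$ is a circuit. By adding unused inputs, we may assume that $R$ has at most $\ell$ gates and that $\ell$ exceeds any given constant.

We use three further published results. The first is the expander of Guruswami, Umans and Vadhan, with error parameter $1/4$.

**Theorem 1 ([13])** *Fix $\eta>0$. For all $2\le K\le L$ there is a bipartite graph with $L$ left vertices, left degree $D=O(\log L\log K)^{1+1/\eta}$ and at most $D^2K^{1+\eta}$ right vertices, such that every set $H$ of at most $K$ left vertices has at least $\frac34D\|H\|$ neighbors. The degree $D\ge2$ is a power of two, and the neighbors of a vertex are computable in time polynomial in $\log L$.*

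**Theorem 2 ([16])** *Boolean circuits are learnable in deterministic polynomial time with equivalence queries that are circuits and an oracle in $\Sigma_2^p$.*

**Theorem 3 ([8])** *There is a deterministic polynomial-time algorithm that identifies any decision tree from membership and equivalence queries, using as hypotheses and as output multiplicity automata over $\mathrm{GF}(2)$.*

Such an automaton computes $g(x)=a^{\top}B_{x_1}\cdots B_{x_n}c$, for vectors $a,c$ and square matrices $B_0,B_1$. Only Theorem 1 is needed for the hardness results.

## 3 The gap construction

Fix a constant $0<\delta\le1/4$ and a sentence $\Phi$. We define functions $f_k$ whose DNF size depends sharply on the truth of $\Phi$. Different values of $k$ will give the different theorems of Section 4.

### 3.1 Cells, labels and records

Let $C$ be a constant to be chosen below, and let $r$ be the least power of two with $r\ge\ell^C$. Put
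$$\kappa=\log_2(2r),\qquad \lambda=\kappa+\ell,\qquad K=2r(\ell+1).$$

A *label* is a binary string $v$ of length at most $\lambda$, coded in $\lambda+1$ bits as $v10\cdots0$. The labels form a binary tree whose root is the empty string. A label of full length has the form $jw$, with $j\in\{0,1\}^\kappa$ and $w$ a candidate witness for $\Phi$.

Apply Theorem 1 with $\eta=\delta/2$, with $L=2^{\lambda+1}$ and with this $K$. Regard the labels as left vertices. Let $q$ be the least power of two such that $q\ge\ell$ and $rq$ is at least the number of right vertices.

We take $M=rq$ *cells*, arranged in $r$ *columns* of $q$ cells each, and identify the right vertices with distinct cells. So each label $v$ has a set $\Gamma(v)$ of at most $D$ neighboring cells. For every set $H$ of at most $K$ labels,
$$\Big\|\bigcup_{v\in H}\Gamma(v)\Big\|\ \ge\ \tfrac34D\|H\|. \tag{1}$$
For a parameter $1\le k\le r$, the *front* is the set of cells in the first $k$ columns.

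Each cell is a block of $b$ Boolean variables, where $b$ is specified below. There are $n=Mb$ variables in all. Under an assignment, a cell is *empty* if its first two bits are $00$, *marked* if they are $11$, and *active* otherwise. The next bits of the cell hold a *record*
$$\big(v;\ (p_0,u_0),\dots,(p_D,u_D);\ y\big).$$
The field $v$ has $\lambda+1$ bits and is called the label of the cell. Each *link* $(p_i,u_i)$ consists of a cell address of $\log_2M$ bits and a label field of $\lambda+1$ bits. The field $y$ has $\ell$ bits.

A record is *admissible* if all its label fields code labels, $p_0$ is in the front, $u_0$ is the empty string, and at least one of the following holds.

1. **Branch** $|v|<\lambda$, and $u_1,u_2$ are the two children $v0,v1$ of $v$.
2. **Cut** $|v|\ge\kappa$, and $\|\Gamma(v)\setminus\{p_1,\dots,p_D\}\|<D/2$.
3. **Refute** $v=jw$ with $|j|=\kappa$ and $|w|=\ell$, and $R(w,y)=0$.

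Admissibility can be tested by a fan-in two circuit constructible in time polynomial in $\ell$. We give each cell one *work bit* for every gate of this circuit. A cell is *certified* if every work bit equals its gate applied to the bits of that gate's inputs, and the work bit of the output gate is 1. A certified cell holds an admissible record. Conversely, any admissible record can be certified by setting the work bits correctly. We let $b$ be a bound, valid for all $k$, on the number of bits a cell needs. Spare bits are ignored.

We now choose $C$. For any fixed $C$ and all large $\ell$, we have $\lambda\le2\ell$, and addresses have at most $\ell$ bits. Hence
$$D\le\ell^{O(1)},\qquad q\le\ell^{O(1)}r^{\delta/2},\qquad b\le\ell^{O(1)},$$
where the hidden exponents depend on $\delta$ but not on $C$. So we can fix $C$ large enough that, for all large $\ell$,
$$qb\le r^{\delta},\qquad\text{and hence}\qquad r\le n\le r^{1+\delta}. \tag{2}$$
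We also have $q,b\ge16$, and $n$ is polynomial in $\ell$.

Let $G$ be the function that is 1 exactly when one of these faults occurs:

- (G1) some column has two marked cells;
- (G2) some active cell is not certified;
- (G3) some active cell has a link $(p,u)$ such that cell $p$ is not active, or the label field of cell $p$ differs from $u$.

The function $G$ has a small explicit DNF. Fault (G1) takes at most $M^2$ terms. For (G2) we choose a cell, one of its two active patterns, and one of at most $4b$ wrong patterns at a gate or at the output. This takes at most $8Mb$ terms.

For (G3) we choose a cell, an active pattern, a link, and the value $p$ of its address field. We then choose either an inactive pattern for cell $p$, or a position and a pair of unequal bits in the two label fields. This takes at most $4M^2(D+1)(\lambda+2)\le4M^2b$ terms.

After discarding contradictory terms, we have constructed in polynomial time a DNF for $G$ of size at most
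$$13M^2b\ \le\ n^2-2r. \tag{3}$$

Finally, let $E_k$ say that no cell of the front is active. It is a 2-CNF, since it only asks that the first two bits of each of these cells be equal. We define
$$f_k\ =\ G\vee E_k .$$

### 3.2 True sentences give small formulas

**Lemma 4** *If $\Phi$ is true, then $\mathrm{dnf}(f_k)\le n^2$.*

**Proof** Fix $w$ such that $R(w,y)=1$ for all $y$. Let
$$U=\{ju\mid j\in\{0,1\}^\kappa,\ u\text{ is a prefix of }w\}.$$
The prefixes include the empty string and $w$ itself, so $\|U\|=K$. By (1), every $H\subseteq U$ has at least $(D/2)\|H\|$ neighbors. Apply Hall's theorem to $D/2$ copies of each element of $U$. It gives pairwise disjoint sets $S(v)\subseteq\Gamma(v)$, for $v\in U$, each with $D/2$ cells.

For $j\in\{0,1\}^\kappa$, let $S_j$ be the union of the sets $S(ju)$ over all prefixes $u$ of $w$. These are $2r$ pairwise disjoint sets. Let $T_j$ be the term saying that all cells of $S_j$ are empty. By (3), it suffices to prove
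$$f_k\ \equiv\ G\vee\bigvee_jT_j .$$
Both sides are 1 where $G$ is 1, so consider an assignment $z$ with $G(z)=0$.

Suppose $E_k(z)=1$. Link 0 of any active cell would lead to an active cell in the front, so no cell is active. By (G1), at most $r$ cells are marked. Hence one of the $2r$ sets $S_j$ contains only empty cells, and $T_j(z)=1$.

Conversely, suppose $T_j(z)=1$, and assume that some cell is active. Its link 0 leads to an active cell labelled by the empty string. So there is a longest prefix $v$ of $jw$ that labels an active cell. The record of that cell is admissible, but each of the three cases is impossible.

- If it branches, both children of $v$ label active cells. One of them is a longer prefix of $jw$.
- If it cuts, then $|v|\ge\kappa$, so $S(v)\subseteq S_j$. Thus $\Gamma(v)$ contains at least $D/2$ empty cells. None of them is among $p_1,\dots,p_D$, which are all active. This violates the cut condition.
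- If it refutes, then $v=jw$ and $R(w,y)=0$ for some $y$, contrary to the choice of $w$.

Hence no cell is active, and $E_k(z)=1$. □

### 3.3 False sentences give large formulas

The next lemma says that, when $\Phi$ is false, a negative example can be built around any small set of occupied cells.

**Lemma 5** *Suppose $\Phi$ is false. Let $z$ be an assignment with no active cell and at most one marked cell per column. Let $I$ be a set of at most $r$ cells that does not contain the whole front. Then some assignment $z'$ agrees with $z$ on all cells of $I$ and has $f_k(z')=0$.*

**Proof** Call a label $v$ *heavy* if $\|\Gamma(v)\cap I\|\ge D/2$. A heavy label has at most $D/2$ neighbors outside $I$. So, for any set $H$ of at most $K$ heavy labels, (1) gives
$$\tfrac34D\|H\|\ \le\ \|I\|+\tfrac12D\|H\|.$$
Therefore $\|H\|\le4r/D\le2r$. Since $K>2r$, there are at most $2r$ heavy labels altogether.

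Grow a tree of labels from the empty string. A node $v$ receives both its children if $|v|<\kappa$, or if $v$ is heavy and $|v|<\lambda$. Otherwise it is a leaf. There are at most $(2r-1)+2r$ internal nodes, and hence fewer than $8r$ nodes.

At least $(q-1)r\ge8r$ cells lie outside $I$. Place the nodes of the tree, as labels, in distinct cells outside $I$, with the root in a front cell $p^*$. Label every remaining cell outside $I$ by the empty string. Make all cells outside $I$ active, and copy the cells of $I$ from $z$.

We now complete the record of each active cell. Its label $v$ is a node of the tree. Link 0 points to $p^*$. The label field of every link is set to the label of the cell it points to.

- If $v$ is internal, links 1 and 2 point to the cells of its children. The record branches.
- If $v$ is a leaf and is not heavy, then $|v|\ge\kappa$. We list all cells of $\Gamma(v)\setminus I$ among $p_1,\dots,p_D$. The unlisted cells of $\Gamma(v)$ lie in $I$, so there are fewer than $D/2$ of them. The record cuts.
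- If $v$ is a heavy leaf, then $|v|=\lambda$, say $v=jw$. Since $\Phi$ is false, we can choose $y$ with $R(w,y)=0$. The record refutes.

Unused links are copies of link 0, and an unused field $y$ is arbitrary. Every record is now admissible, and we set the work bits to certify it. Call the resulting assignment $z'$.

No new cell is marked, every active cell is certified, and every link of an active cell points to an active cell with the stated label. So $G(z')=0$. Also $E_k(z')=0$, because $p^*$ is active. □

A term *touches* a cell if it contains a literal on some variable of that cell.

**Lemma 6** *If $\Phi$ is false, then $\mathrm{dnf}(f_k)\ge\min\{e^{r/q},\,q^k\}$.*

**Proof** A *probe* is an assignment in which each column has one cell equal to $1^b$ and all its other cells equal to $0^b$. Every probe satisfies $E_k$, and hence $f_k$. Choose a probe uniformly at random. Its columns are independent.

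Let $T$ be an implicant of $f_k$ that is satisfied by some probe $z$, and let $I$ be the set of cells that $T$ touches. Every assignment that agrees with $z$ on $I$ satisfies $T$. By Lemma 5, either $\|I\|>r$ or $I$ contains the front.

Consider a column in which $T$ touches $i$ cells. If $T$ has a positive literal there, its literals in that column hold with probability at most $1/q$. Otherwise they hold with probability $1-i/q$. In both cases the probability is at most $e^{-i/q}$, and it is at most $1/q$ when $i=q$.

Multiplying over the columns, $T$ holds with probability at most $e^{-r/q}$ if $\|I\|>r$, and at most $q^{-k}$ if $I$ contains the front. The terms of a DNF for $f_k$ are implicants that together cover all probes. The lemma follows by the union bound. □

## 4 Approximating the size of DNF formulas

All hardness statements in this section are under deterministic polynomial-time many-one reductions. Case (a) always corresponds to true sentences. We first let the front be the set of all cells.

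**Theorem 7** *For every $0<\varepsilon<1/2$, given the disjunction $f$ of a DNF and a 2-CNF on $n$ variables, of total length $O(n^3)$, it is $\Sigma_2^p$-hard to distinguish between*

- *(a) $\mathrm{dnf}(f)\le n^2$, and*
- *(b) $\mathrm{dnf}(f)\ge2^{n^{1-\varepsilon}}$.*

**Proof** Take $\delta=\varepsilon/2$ and $k=r$, and output $G\vee E_r$. Lemma 4 gives (a) when $\Phi$ is true. When $\Phi$ is false, Lemma 6 gives $\mathrm{dnf}(f_r)\ge e^{r/q}$. By (2),
$$r/q\ \ge\ r^{1-\delta}\ \ge\ n^{(1-\delta)/(1+\delta)}\ \ge\ n^{1-\varepsilon}.\qquad\square$$

When the front has a constant number of columns, $f_k$ can be written out as a DNF. For a false sentence, this DNF is almost minimal.

**Theorem 8** *For every $0<\varepsilon<1/2$, given a DNF $\varphi$ of size $s$ and length at most $s^{1+\varepsilon}$, it is $\Sigma_2^p$-hard to distinguish between*

- *(a) $\varphi$ has an equivalent DNF of size and length at most $s^{\varepsilon}$, and*
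- *(b) $\mathrm{dnf}(\varphi)\ge(1-\varepsilon)s$.*

*Consequently, for every $\varepsilon>0$, the minimum size and the minimum length of a DNF equivalent to a given DNF of length $N$ are both $\Sigma_2^p$-hard to approximate within $N^{1-\varepsilon}$.*

**Proof** Take $\delta=1/4$. Since $n$ is polynomial in $\ell$ and $q\ge\ell$, there is a constant $c$, independent of $k$, with $n\le q^c$. Fix an integer $k\ge3c/\varepsilon$.

There are $(q+1)^k$ ways to declare each front cell empty or marked, with at most one marked cell per column. Each is described by one term. Let $\varphi$ be the disjunction of these terms and the terms of $G$.

Each new term implies $E_k$. An assignment that satisfies $E_k$ but no new term has fault (G1). Hence $\varphi\equiv f_k$. The formula $\varphi$ is constructible in polynomial time. Since $k>2c$, its size satisfies
$$q^k\ \le\ s\ \le\ (q+1)^k+n^2\ =\ (1+o(1))\,q^k .$$
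Also $n^3\le q^{3c}\le s^{\varepsilon}$, so the length of $\varphi$ is at most $ns\le s^{1+\varepsilon}$.

If $\Phi$ is true, Lemma 4 gives a DNF of size and length at most $n^3\le s^\varepsilon$. If $\Phi$ is false, note that $r/q\ge q^3$ by (2). So for large $\ell$, Lemma 6 gives $\mathrm{dnf}(\varphi)\ge q^k\ge(1-\varepsilon)s$.

In either measure, the ratio between the two cases is at least $(1-\varepsilon)s^{1-\varepsilon}$. This exceeds $N^{1-3\varepsilon}$ for large $s$. Rescaling $\varepsilon$ proves the last claim. □

Returning the input achieves a factor $N$, so the exponent cannot be improved.

The function $f_k$ always has a short decision list: test the terms of $G$, and then look for an active cell in the front. A disjunction of many copies of $f_r$ removes this possibility.

**Theorem 9** *For every $0<\varepsilon<1/2$, given a formula $F$ on $\nu$ variables and of length polynomial in $\nu$, it is $\Sigma_2^p$-hard to distinguish between*

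- *(a) $\mathrm{dnf}(F)<\nu^2$, and*
- *(b) every decision list for $F$ has size at least $2^{\nu^{1/2-\varepsilon}}$.*

**Proof** Take $\delta=\varepsilon/2$ and $k=r$. Let $F$ be the disjunction of $r$ copies of $f_r$ on disjoint sets of variables, so that $\nu=rn$. If $\Phi$ is true, then $\mathrm{dnf}(F)\le rn^2<\nu^2$.

Suppose that $\Phi$ is false and that $F$ has a decision list of size less than $\exp(r/(8q^2))$. We first eliminate its wide terms by a random restriction.

In each copy, split the columns into $r/(2q)$ *bundles* of $2q$ columns. This is possible because $r$ and $q$ are powers of two and $2q\le r$. In each bundle, independently choose one of the $2q^2$ cells uniformly at random. Set it to $1^b$, and set the other cells of its column to $0^b$. The resulting partial assignment $\rho$ fixes $r/2$ cells in each copy.

Consider a term that touches $i$ cells of some column. If it has a positive literal there, at least $q-1\ge i/2$ choices of a cell in that column falsify it. Otherwise $i$ choices do. So a term that touches $t$ cells of a bundle is falsified there with probability at least $t/(4q^2)$.

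By independence, a term that touches at least $r/2$ cells in total escapes falsification with probability at most $\exp(-r/(8q^2))$. By the union bound, we can fix a $\rho$ that falsifies all such terms of the list.

Call an assignment *tame* if it extends $\rho$ and has $G=0$ in every copy. Extending $\rho$ by zeros gives a tame assignment, on which every copy of $f_r$ is 1. Let $T$ be the first term of the list that is satisfied by some tame assignment $z$. Then the list is constant on the tame assignments that satisfy $T$. Moreover, $T$ touches fewer than $r/2$ cells. We show that $F$ takes both values on these assignments.

Some copy is not touched by $T$. In that copy, replace $z$ by the zero extension of $\rho$. The result is tame, satisfies $T$, and has $F=1$.

Now start again from $z$, and consider each copy in which $f_r$ is 1. Since $G=0$ there, the copy has no active cell and at most one marked cell per column. Let $I$ be the set of its cells that are fixed by $\rho$ or touched by $T$. Then $\|I\|\le r<M$. By Lemma 5, we can change the copy outside $I$ so that $f_r$, and hence also $G$, is 0. After doing this in all such copies, we have a tame assignment that satisfies $T$ and has $F=0$. This is a contradiction.

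So every decision list for $F$ has size at least $\exp(r/(8q^2))$. By (2) and $b\ge16$, we have $8q^2\le r^{2\delta}$ and $\nu\le r^{2+\delta}$. Hence
$$r/(8q^2)\ \ge\ \nu^{(1-2\delta)/(2+\delta)}\ \ge\ \nu^{1/2-\varepsilon}.\qquad\square$$

## 5 Applications

### 5.1 Learnability of DNF formulas and decision lists

We obtain the lower bound by simulating the teacher, a standard method (see [1]). The size of the gap makes it apply to every polynomial running time.

**Theorem 10** *Let $A$ be any oracle. Suppose that, under some NP-answerable protocol, a polynomial-time algorithm with oracle $A$ learns every DNF target and outputs a DNF or a decision list. Then $\Sigma_2^p\subseteq\mathrm P^{A\oplus\mathrm{SAT}}$. If the algorithm is randomized and succeeds with probability at least $2/3$, then $\Sigma_2^p\subseteq\mathrm{BPP}^{A\oplus\mathrm{SAT}}$.*

**Proof** Given $\Phi$, construct the formula $F$ of Theorem 9 with $\varepsilon=1/4$. Run the learner on $\nu$ variables with $m=\nu^2$, and stop it if it exceeds its polynomial time bound. Answer its queries for the target $F$ using SAT. Accept if it outputs a DNF or decision list equivalent to $F$. One more SAT query tests this.

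If $\Phi$ is true, $F$ is a legitimate target, and we accept whenever the learner succeeds. If $\Phi$ is false, every decision list or DNF for $F$ has size at least $2^{\nu^{1/4}}-1$. For large $\ell$, the learner has no time to write one, so we reject. □

Taking $A=\mathrm{SAT}$, a deterministic learner gives $\mathrm{PH}=\mathrm P^{\mathrm{NP}}$. A randomized one gives $\mathrm{PH}=\mathrm{BPP}^{\mathrm{NP}}$, because the implication from $\mathrm{NP}\subseteq\mathrm{BPP}$ to $\mathrm{PH}\subseteq\mathrm{BPP}$ [23] relativizes.

In [7], a learner succeeds as soon as only one candidate is consistent with the answers, and it need not print that candidate. For the two proper DNF protocols of [7], this weaker requirement does not avoid Theorem 10. Indeed, deleting one positive example from an $m$-term DNF leaves a function with at most $nm$ terms. So if the learner is run with the bound $nm$, its answers must label every positive example of the target. The positive examples labelled by one answer form a single point, a queried DNF, or the part of a queried DNF within a subcube. Their union is an explicit DNF for the target.

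We turn to the upper bound. DNF formulas, decision lists and decision trees share three properties, and the constructions involved take polynomial time.

1. Constants have size at most 1, and restriction does not increase size.
2. Representations of size at most $m$ for $g|_{x\leftarrow0}$ and $g|_{x\leftarrow1}$ can be merged into one of size at most $2m$ for $g$.
3. If $h$ has size $s$, then $h\wedge t(\alpha)$ and $h\vee\neg t(\alpha)$ have size at most $s+n$.

The next lemma is the projection argument of [7, Theorem 11], applied to the hypothesis of another learner.

**Lemma 11** *Fix one of these three classes, and let the target $f$ have size at most $m$. Let $g$ be a function. Suppose a subroutine, given any $\alpha$, finds a representation of $g|_\alpha$ of size at most $m$ or reports that there is none. With this subroutine, in polynomial time, we can find either a point where $g$ and $f$ differ or a representation of $f$ of size at most $m$. We need one subset and one superset query of size at most $2m+n$, or one projective equivalence query of size at most $2m$.*

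**Proof** If $g$ has a representation $h$ of size at most $m$, take that $h$ and let $\alpha$ be empty.

Otherwise, start with $\alpha$ empty and maintain the property that $g|_\alpha$ needs size greater than $m$. By property 1, some variable $x$ is not fixed by $\alpha$. If a value of $x$ preserves the property, add it to $\alpha$. Within $n$ steps we reach a variable for which neither value does. Property 2 then gives a representation $h\equiv g|_\alpha$ of size at most $2m$.

In both cases, ask the subset query $h\wedge t(\alpha)$ and the superset query $h\vee\neg t(\alpha)$, or else the projective query $(\alpha,h)$. Any counterexample lies in the subcube of $\alpha$, where $h$ agrees with $g$. So it is a point where $g$ and $f$ differ.

If there is no counterexample, then $g|_\alpha\equiv f|_\alpha$, which has size at most $m$. We must therefore be in the first case, and $h\equiv f$. □

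We can now state our characterization.

**Theorem 12** *Let $A$ be any oracle with $\mathrm{SAT}\in\mathrm P^A$. The following are equivalent.*

1. *DNF formulas are properly learnable in polynomial time with subset and superset queries and oracle $A$.*
2. *DNF formulas are properly learnable in polynomial time with projective equivalence queries and oracle $A$.*
3. *$\Sigma_2^p\subseteq\mathrm P^A$.*

*When these hold, the output can be taken of size at most $m$. The queries can be taken of size at most $2m+n$ in the first protocol and $2m$ in the second. The same statements are true for decision lists.*

**Proof** Each of the first two statements implies the third by Theorem 10. This also covers decision lists, since an $m$-term DNF is a decision list of size $m+1$.

Assume the third statement. The target has a circuit of size $O(nm)$, so we can run the learner of Theorem 2 on it. Let $g$ be one of the circuits that this learner queries. The existence of a representation of $g|_\alpha$ of size at most $m$, with a prescribed prefix of its encoding, is a $\Sigma_2^p$ predicate. So prefix search with oracle $A$ provides the subroutine of Lemma 11.

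That lemma either produces a representation of the target, in which case we stop, or produces a counterexample, which we pass to the circuit learner. If the circuit learner halts first, its output $g$ is equivalent to the target. One more application of the lemma then finishes. □

The same holds for CNF formulas, by complementation.

The oracle can be removed from the statement altogether if queries may mention extra variables on which the target does not depend. The idea of using the teacher as an NP oracle is from [9].

**Corollary 13** *If queries may use extra irrelevant variables, then DNF formulas are properly learnable in polynomial time with subset and superset queries, and with no oracle, if and only if $\mathrm{PH}=\mathrm P^{\mathrm{NP}}$.*

**Proof** The protocol is NP-answerable, so Theorem 10 with the empty oracle gives one direction.

For the other, first ask the superset query $0$. If the answer is YES, the target is the constant 0. Otherwise, a DNF $\psi$ on fresh variables receives YES as a superset query exactly when $\psi$ is a tautology. So the teacher supplies a SAT oracle, and Theorem 12 applies with $A=\mathrm{SAT}$. □

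### 5.2 Related classes

Three more classes are shown in [7] to be learnable with polynomially many proper queries: Boolean formulas, branching programs and decision trees. The first two are closed under majority with a polynomial increase in size. So the randomized algorithm of [9], whose hypotheses are majority votes, already learns them properly with an NP oracle. For decision trees, Lemma 11 gives a deterministic algorithm.

**Theorem 14** *Decision trees are properly learnable in deterministic polynomial time with an NP oracle, using either subset and superset queries or projective equivalence queries. The output has size at most $m$.*

**Proof** Run the learner of Theorem 3. A membership query is simulated by a subset query, or a projective query, on a single point.

For a hypothesis $g(x)=a^\top B_{x_1}\cdots B_{x_n}c$, we can test in polynomial time whether $g$ vanishes on a subcube, by the usual linear algebra (see [20]). For $i=1,\dots,n$ in turn, compute a basis of the span of the vectors $a^\top B_{x_1}\cdots B_{x_i}$ allowed by the subcube. Then check that every vector in the last basis has product 0 with $c$. The function $g+1$ has an automaton with one more dimension, so we can also test whether $g$ is identically 1 on the subcube.

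Applying these tests at each leaf decides in polynomial time whether a given tree computes $g|_\alpha$. Hence the subroutine of Lemma 11 is an NP search problem. We answer the equivalence queries with that lemma, as in the proof of Theorem 12. □

Thus the five classes of [7] all have polynomial abstract identification dimension, but they differ computationally. Unless the polynomial hierarchy collapses, a randomized polynomial-time proper learner with an NP oracle exists for formulas, branching programs and decision trees, and does not exist for DNF formulas or decision lists.
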